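\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\BN}{\mathbb N}
\newcommand{\CB}{\mathcal B}
\newcommand{\op}[1]{\mathsf{#1}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{\textsc{Undecidability of bounded delay\\ in wormhole routing}\\
One Switch with FIFO Inputs and Round-Robin Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case delay through one wormhole switch, in discrete time,
with FIFO inputs, round-robin outputs, and $(\sigma,\rho)$ flows that each have
a fixed packet length. We prove that no algorithm can decide whether this delay
is finite. This holds for one fixed, large number of ports, with every port
load below one, and with at most three inputs whose delay can be infinite. Any
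method that always terminates with a valid bound must therefore return
$+\infty$ on some stable configuration. First, we encode the control of a
counter program by arrival constraints. Second, we use head-of-line blocking to
store the counters as backlogs, which drain when the traffic departs from the
program. Third, we show that the number three is optimal: if at most two inputs
have infinite delay, as in a binary switch, all the worst-case delays can be
computed exactly. Finally, we extend both results to feedforward networks of
binary switches without internal buffers or latency.
\end{abstract}

\textbf{Keywords} Network Calculus, Wormhole Routing, Head-of-Line Blocking,
Undecidability, Reset Nets.

\section*{Introduction}

This article asks whether worst-case delays under wormhole routing can be
computed. Farhi and Gaujal~\cite{FG} model a SpaceWire switch by FIFO input
ports and round-robin output ports. They point out that the two disciplines are
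coupled: a packet that waits for one output holds back packets bound for other
outputs. For a binary switch, they use network calculus~\cite{BT} to reduce the
calculation of a delay bound to a fixed point problem, and they extend the
method to feedforward networks. Later analyses of wormhole networks, such
as~\cite{GM,IBN}, also give upper bounds. One would like a method that gives
the exact delay or, at least, a finite bound whenever one exists.

For feedforward networks without blocking, and with piecewise affine concave
arrival curves and convex service curves, such methods are known. Bouillard,
Jouhet and Thierry~\cite{BJT} compute the exact delay under blind multiplexing
and show that the problem is NP-hard. Bouillard and Stea~\cite{BS} compute it
under FIFO multiplexing. For wormhole networks, the strongest hardness result
on delays that we know is the NP-hardness of exact schedulability under
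preemptive priorities, due to Shi and Burns~\cite{SB}.

We show that for wormhole routing no such method exists, even when the network
is a single switch of fixed size (Theorem~\ref{main}). We also locate the
boundary. Finiteness of the delay is decidable when at most two inputs can be
unstable (Theorem~\ref{two}), and undecidable when three can. So the binary
switch can be solved exactly, and large switches cannot.

The closest undecidability result for queues is that of Gamarnik and
Katz~\cite{GK}, on the stability of multiclass networks under static
priorities. Their networks have cyclic routing, exactly periodic arrivals, zero
service times and buffers that drop jobs. Here each packet makes one hop,
nothing is dropped, and arrivals are constrained only from above. This last
point is the main difficulty. Any packet may be postponed or omitted, so the
traffic cannot be forced to run a computation. We arrange instead that a large
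backlog can be kept only by running it. The underlying program, which simulates
a counter machine on a slowly growing budget, follows the work of Dufourd,
Finkel, Jan\v{c}ar and Schnoebelen on reset nets~\cite{DFS,DJS} and of Mayr on
lossy counter machines~\cite{Mayr}. The boundary between two and three counters
comes from~\cite{DJS}. Our contribution is to realize such a program in a
switch, against all admissible traffic.

Our switch is large, some of its ports have a load close to one, and its rates
are exactly balanced. We leave open the smallest undecidable number of ports,
and whether a margin on the rates restores decidability.

\section{Wormhole routing}

Time is divided into slots $[t,t+1)$, $t\in\BN$. The switch has $N$ inputs and
$N$ outputs, and is initially empty. A packet has an input, an output, an
integer arrival time and an integer length $\ell\geq 1$.
\begin{itemize}
\item Each input keeps its packets in one FIFO queue, simultaneous arrivals
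  being queued in any order. The queue stands for the port buffer together
  with the data held back at the source, so it has no size limit. A packet
  becomes \emph{head} as soon as it has arrived and its predecessor has ended.
  It then requests its output.
\item At each integer time, a free output that is requested grants one of the
  requesting inputs, in round-robin order. A packet granted at time $s$
  \emph{starts} at $s$, is transmitted in the next $\ell$ slots, and
  \emph{ends} at $s+\ell$. It remains head until then.
\end{itemize}
A \emph{busy period} of an input is a maximal interval of slots in which it has
a head packet. Our construction uses only the following properties of the
outputs.
\begin{itemize}
\item[(A1)] An output for which a head packet waits is transmitting.
\item[(A2)] A head packet waits for at most $2N$ other packets.
\item[(A3)] If an output is used by only two inputs, and both request it when
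  it is free, then the input that was not served last wins. At such an output,
  a head packet therefore waits for at most one packet.
\end{itemize}

\section{Network calculus}

\begin{defi}
A flow has \emph{type} $(\ell,b,T)$ if its packets have length $\ell$ and at
most $b+(t-s)/T$ of them arrive in any interval $[s,t]$. Here $\ell$ and $b$
are positive integers and $T$ is a positive rational.
\end{defi}

This is a $(\sigma,\rho)$ constraint with $\sigma=b\ell$ and $\rho=\ell/T$,
written on closed intervals. For $b=1$ it says that arrivals are at least $T$
apart. A \emph{configuration} gives at most one flow, with its type, for each
pair of an input and an output. The \emph{load} of a port is the sum of the
rates $\rho$ of its flows. A \emph{scenario} is a choice of arrivals that
respects the types.

The delay of a packet is the time from its arrival to its end. The
\emph{worst-case delay} $d_f\in\BN\cup\{+\infty\}$ of a flow $f$ is the
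supremum of the delays of its packets over all scenarios. An input is
\emph{stable} if $d_f$ is finite for all its flows. A configuration is stable
if all its inputs are.

\begin{theo}\label{main}
There is an integer $N$ such that stability of configurations of the
$N\times N$ switch is undecidable, and more precisely $\Sigma_1$-complete. This
already holds on a computable family of configurations in which every port has
load less than one and all inputs but three have an explicit finite delay
bound.
\end{theo}

The reduction occupies Sections~\ref{sprog} to~\ref{sbounds}. Membership in
$\Sigma_1$ is shown in Section~\ref{sbinary}.

\section{Counter programs}\label{sprog}

We fix a deterministic two-counter machine $M$ for which the set
\[
\CB=\{x\geq 1 : \text{the run of $M$ from the counter values $(x,0)$ is bounded}\}
\]
is $\Sigma_1$-complete. To obtain $M$, give a universal register machine one
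more register that counts its steps, and apply Minsky's simulation by two
counters~\cite{Minsky}. On the code of an input, the run is then bounded if and
only if it halts.

\subsection{The budget program}

The program is a finite directed graph $G$ whose vertices act on a vector
$y=(y_0,y_1,y_2)\in\BN^3$. We write $|y|=y_0+y_1+y_2$, and $e_i$ for the unit
vectors. A vertex $q$ is labelled $\op{nop}$, $\op{move}(i,j)$, $\op{test}(i)$
or $\op{gain}$, and its \emph{effect} $w(q)$ is respectively $0$, $e_j-e_i$,
$-e_i$ or $e_0$. Executing $q$ replaces $y$ by $(y+w(q))^+$. A vertex
$\op{move}(i,j)$ may be executed only if $y_i\geq 1$. A vertex $\op{test}(i)$
may always be executed, and the execution is \emph{lossy} if $y_i>0$.

The graph has four $\op{nop}$ vertices $\op{Collect}$, $\op{Begin}$,
$\op{Load}$, $\op{End}$, and one $\op{nop}$ vertex for each instruction of $M$.
They are joined by the following paths, whose other vertices are new.
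\begin{itemize}
\item $\op{Collect}\to\op{Collect}$, and
  $\op{Collect}\to\op{move}(i,0)\to\op{Collect}$ for $i=1,2$.
\item $\op{Collect}\to\op{test}(1)\to\op{test}(2)\to\op{Begin}\to\op{Load}$.
\item The \emph{loading loop} $\op{Load}\to\op{move}(0,1)\to\op{Load}$, and
  $\op{Load}\to\op{End}\to I_1$, where $I_1$ is the first instruction.
\item $I\to\op{move}(0,i)\to I'$, if $I$ increments counter $i$ and goes to $I'$.
\item $I\to\op{test}(i)\to I'$ and $I\to\op{move}(i,0)\to I''$, if $I$ goes to
  $I'$ when counter $i$ is zero, and otherwise decrements it and goes to $I''$.
\item $I\to\op{test}(0)\to\op{gain}\to\op{Collect}$, where $I$ is $\op{Load}$
  or any instruction.
\end{itemize}
Finally, we insert a $\op{nop}$ vertex just before and just after every move.
Two moves on a path are then at distance at least $3$, and the loading loop has
length~$4$.

A path is \emph{$x$-correct} if it never takes the loading loop more than $x$
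times in a row, and takes it exactly $x$ times whenever it goes from
$\op{Begin}$ to $\op{End}$ without visiting $\op{Collect}$.

\begin{prop}\label{budget}
\begin{enumerate}
\item[(i)] If $x\in\CB$, there is a number $Y$ with the following property.
  When an $x$-correct path is executed from $y$, in its own order or in the
  reverse order, the total never exceeds $\max(|y|,Y)+1$.
\item[(ii)] If $x\notin\CB$, there is an infinite $x$-correct path from
  $\op{Collect}$ that can be executed from $y=0$ without a lossy test, and
  along which the total tends to infinity.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $Y$ bound the sum of the counters in the run of $M$ from $(x,0)$. The
total increases only at $\op{gain}$, and by one. In the reverse order, the
vertex after $\op{gain}$ is $\op{test}(0)$, which cancels it. In the forward
order, consider two consecutive gains. If a test between them is lossy, the
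total after the second is at most the total after the first. Otherwise
$(y_1,y_2)=(0,0)$ at $\op{Begin}$. From then on, $(y_1,y_2)$ is either $(k,0)$
with $k\leq x$ or a pair of values in the run of $M$ from $(x,0)$. Since
$y_0=0$ at $\op{test}(0)$, the total after the second gain is at most $Y+1$.

(ii) At $\op{Collect}$, move everything to $y_0$. Then load $x$ and simulate
$M$, but leave for $\op{test}(0)$ as soon as $y_0=0$ at $\op{Load}$ or at an
instruction. This happens because the run of $M$ is unbounded. The total has
grown by one on the return to $\op{Collect}$, and we repeat.
\end{proof}

The reverse order has to be considered because the constraints that will encode
the path are invariant under time reversal.

\subsection{Signals and clauses}

A \emph{mode} is a pair $u=(q,r)$, where $q$ is a vertex and $r\in\{0,1,2\}$ is
the \emph{phase}. The arcs between modes are $(q,0)\to(q,1)\to(q,2)$, and
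$(q,2)\to(q',0)$ for each arc $q\to q'$ of $G$. We set $w(q,1)=w(q)$ and
$w(q,0)=w(q,2)=0$. The \emph{partner} $u^*$ of $u=(q,r)$ is $(q,0)$ if $r=1$,
and $(q,1)$ otherwise.

The table below defines a finite set of \emph{signals}. Each signal has two
parameters $(b,g)$ and is required by some of the modes. We denote by $Z(u)$
the set of signals required by $u$.

\begin{center}
\small
\begin{tabular}{|l|c|l|}
\hline
signal & $(b,g)$ & required by\\
\hline
$\op{sync}$ & $(1,1)$ & all modes\\
$f_r$, for each phase $r$ & $(1,3)$ & the modes of phase $r$\\
$h_{uu'}$, for $u\neq u'$ not joined by an arc & $(1,2)$ & $u$ and $u'$\\
$\bar u$, for each mode $u$ & $(1,2)$ & $u^*$, and all $u'\neq u$ with the phase of $u$\\
$\op{low}$ & $(1,12x+6)$ & $(\op{Begin},0)$ and $(\op{End},0)$\\
$\op{high}$ & $(x,12x+6)$ & $(q,0)$, $q$ the move of the loading loop\\
\hline
\end{tabular}
\end{center}

A \emph{literal} is a signal or one of three further symbols
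$\kappa_0,\kappa_1,\kappa_2$. A \emph{clause} is one of the following sets of
literals. It has a \emph{$j$-weight} for each $j\in\{0,1,2\}$.
\begin{itemize}
\item For each mode $u=(q,r)$, there is a \emph{light} clause
  $C_u=\{\bar u\}\cup\{f_{r'}: r'\neq r\}$, of $j$-weight
  $2-w_j(u)\in\{1,2,3\}$. Note that $C_u$ meets $Z(u')$ if and only if
  $u'\neq u$.
\item The \emph{heavy} clauses have $j$-weight $200$. They are all the sets of
  signals that meet every $Z(u)$, and the sets $C_{(q,2)}\cup\{\kappa_i\}$,
  where $q$ is a vertex $\op{move}(i,\cdot)$.
\end{itemize}
We number the clauses $c=1,\dots,m$. They do not depend on $x$. The set
$\{\op{sync}\}$ is a heavy clause. A set $S$ of literals that meets every heavy
clause contains some $Z(u)$, since otherwise the signals outside $S$ would form
a heavy clause.

A sequence of sets of literals is \emph{sparse} if every signal with parameters
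$(b,g)$ belongs to at most $b$ among any $g$ or fewer consecutive sets.

\begin{prop}\label{coding}
\begin{enumerate}
\item[(i)] Let $S_1,\dots,S_p$ be sparse, with $Z(u_n)\subseteq S_n$ for all
  $n$. Then $u_1,\dots,u_p$, read forward or backward, is a path of modes. The
  vertices whose three modes it traverses form an $x$-correct path of $G$.
  Moreover $C_{u_n}\cap S_n=\emptyset$ for $1<n<p$.
\item[(ii)] The path of Proposition~\ref{budget}(ii) can be chosen so that its
  modes $u_0,u_1,\dots$ satisfy the following condition. For $k\leq k'$, a
  signal with parameters $(b,g)$ belongs to at most $b+(k'-k)/g$ of the sets
  $Z(u_k),\dots,Z(u_{k'})$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Because of the signals $f_r$, modes at distance one or two have different
phases. So the phase always increases by one, or always decreases by one,
modulo $3$. Because of the signals $h_{uu'}$, consecutive modes are joined by
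an arc. Arcs increase the phase, so the sequence is a path or a reversed path.

Going from $(\op{Begin},0)$ to $(\op{End},0)$ with $k$ loading loops takes
$12k+6$ arcs, so $\op{low}$ forces $k\geq x$. The loading moves of $x+1$
consecutive loops span $12x$ arcs, which $\op{high}$ forbids. Finally, let
$1<n<p$. The modes $u_{n-1}$ and $u_{n+1}$ have the two other phases, and one
of them is $u_n^*$. So each signal of $C_{u_n}$ lies in $S_{n-1}\cup S_{n+1}$,
and hence not in $S_n$.

(ii) The condition is immediate for $\op{sync}$, $f_r$ and $h_{uu'}$. The
signal $\bar u$ is required once per vertex, in the phase of $u$ or in that of
$u^*$, so its occurrences are at least $2$ apart. Let $g=12x+6$, and take the
arc $\op{Collect}\to\op{Collect}$ $xg$ times before each loading. Within one
loading, $\op{high}$ occurs at most $x$ times, and $\op{low}$ occurs once, or
twice at distance $g$. Different loadings are at least $xg$ apart. This gives
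the condition for these two signals.
\end{proof}

\section{A wormhole switch model}

The switch has the following inputs: one for each signal; and, for each
$j\in\{0,1,2\}$, a \emph{counter}, a \emph{timer}, a \emph{relay}, and $m$
\emph{verifiers} $(j,c)$, one per clause. Verifiers and relays are called
\emph{detectors}. Each detector has one more input attached to it, its
\emph{gate}. The number $N$ of inputs does not depend on $x$, and $N>6m$.

Each input owns one output, to which it sends a flow of long packets, called
\emph{worms}. All other flows consist of packets of length one, called
\emph{probes}. A probe \emph{to} an input is a probe to the output that this
input owns. We use the constants
\begin{gather*}
K=1000N^3,\qquad U=4(K+1)+2m+1,\qquad W=400\,mU,\\
E=100\,xN^3W,\qquad D=4E,\qquad H=100E,\qquad P=1600\,xH .
\end{gather*}
Let $\lambda_{jc}$ be $U$ times the $j$-weight of clause $c$, and let
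\[
W_j=2\sum_{c}\lambda_{jc}\leq W,\qquad
\theta_{jc}=P-W_j+1+\sum_{c'<c}(\lambda_{jc'}+1)\leq P .
\]

The intended behaviour is as follows. One mode is executed every $P$ slots.
The timer blocks counter $j$ for $P-W_j$ slots, and two worms from each
verifier $(j,c)$ would block it for the remaining $W_j$ slots. But a verifier
can send two worms in quick succession only if its clause is satisfied. The
counter is served in the time left by the missing worms. The relay certifies
that a counter being decremented does have packets to send.

\subsection{Flows}

\begin{itemize}
\item A signal with parameters $(b,g)$ sends worms of type $(2K,b,gP)$.
\item Timer $j$ sends worms of type $(P-W_j,1,P)$.
\item Counter $j$ sends worms of type $(K,1,P/8)$, called \emph{keys}. It sends
  probes of type $(1,4,P/2)$ to timer $j$, and probes of type $(1,8,P/4)$ to
  each verifier $(j,c)$.
\item A detector has parameters $(L,\gamma,\lambda)$ and a set of
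  \emph{watched} inputs. It sends worms of type $(\lambda,1,3L/2)$,
  \emph{gate probes} of type $(1,2,4L)$ to its gate, and \emph{watch probes} of
  type $(1,5N,P/(5N))$ to each watched input. Its gate sends worms of type
  $(L,1,L+\gamma)$.
\end{itemize}
Relay $j$ watches counter $j$, and has
\[
L=P-H+K+12,\qquad \gamma=11K,\qquad \lambda=K .
\]
Verifier $(j,c)$ watches the signals of clause $c$, and also relay $i$ if the
clause contains $\kappa_i$. So it watches at most one relay. It has
\[
L=\theta_{jc}-(P-H)-\gamma-1\in[H-E,H],\qquad \gamma=3K/2,\qquad
\lambda=\lambda_{jc}.
\]
For every detector, $99E\leq L\leq P$ and $\lambda\leq W$, and the watched
worms have length at most $2K$.

The outputs of gates, timers, verifiers and counters are each used by exactly
two inputs, so (A3) applies to them. In particular, a worm of a gate or of a
timer starts at most one slot after its arrival. A worm of a signal is head for
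at most $2K+2N$ slots, and at most $x$ worms of that signal arrive in $E$
consecutive slots. Since $x(2K+2N)<E$, each of them ends within $E$ slots of
its arrival.

All loads are less than one. The output of timer $j$ has load $1-(W_j-2)/P$,
and the output of a gate has load $L/(L+\gamma)+1/(4L)$. The corresponding
inputs have smaller loads, and every other port has load less than $1/2$.

\subsection{Detectors}

\begin{prop}\label{detector}
In any scenario, a busy period of a detector lasts at most $2L+E$ slots.
Suppose that one of its worms starts at time $s$, and another starts in
$(s,s+L/4]$. Then some watched worm is being transmitted in each of at least
$\gamma-K/4$ slots of $[s-L-2E,\,s-L)$.
\end{prop}

\begin{proof}
In the first $3L$ slots from the beginning of a busy period, the detector
receives at most $2$ gate probes, $3$ worms and $20N^2$ watch probes. Each gate
probe waits for at most one gate worm, hence for at most $L$ slots. By (A2),
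apart from these waits, all these packets together are head for at most
\[
2+3(W+2N)+20N^2(4NK+1)\leq E
\]
slots. As $2L+E<3L$, the first claim follows.

The worm that starts at $s$ arrived no later than $s+L/4-3L/2=s-5L/4$. Any
earlier worm arrived no later than $s-11L/4$, and so belongs to an earlier busy
period. Thus only probes precede our worm in its busy period. This period has
lasted at least $5L/4>L+E$ slots at time $s$. Hence two gate probes precede
the worm, and each has waited for a gate worm. These gate worms are different,
because the first probe is transmitted as soon as its gate worm ends.

Let $t_1$ be the end of the first gate worm and $t_2$ the start of the second.
Their arrivals are at least $L+\gamma$ apart, so $t_2\geq t_1+\gamma-1$. Also
$t_2+L<s\leq t_2+L+E$. The interval $J=[t_2-\gamma+2,\,t_2)$ therefore lies in
$[s-L-2E,\,s-L)$. The first gate probe ends at $t_1+1$, and the second is not
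head before $t_2$. So the head is a watch probe throughout $J$. By (A1), in
each slot of $J$ the output of this probe transmits a watched worm or a probe.
By (A2), the second case occurs in at most $20N^2(2N+1)\leq K/4-2$ slots.
\end{proof}

We say that a signal is \emph{on at time $t$} if one of its worms arrives at
$t-H$. The literal $\kappa_i$ is on at time $t$ if a worm of relay $i$ starts
at $t-H$ and another starts at most $E$ slots later. A clause \emph{holds near
$t$} if one of its literals is on at some time in $[t-D,t+D]$.

\begin{coro}\label{sense}
\begin{enumerate}
\item[(i)] For any time $o$, the transmissions of at most two worms of a
  verifier meet $[o,o+2W)$. If there are two, its clause holds near $o$.
\item[(ii)] If $\kappa_i$ is on at time $t$, then keys of counter $i$ are
  transmitted in at least $43K/4$ slots of $[t-P-D,\,t-P)$.
\end{enumerate}
\end{coro}

\begin{proof}
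(i) If there were three worms, the first would have a delay of at least
$3L-2W>2L+E$. If there are two, the first starts in $(o-W,o+2W)$, and
Proposition~\ref{detector} applies. Watched worms then cover more than $K$
slots of $[o-H-3E,\,o-H+2E]$. By the proof of that proposition, these slots lie
in one interval of length less than $\gamma$. If one of the worms belongs to a
signal, it arrived within $4E=D$ of $o-H$. Otherwise they all belong to the
watched relay and have length $K$. Then there are at least two of them. They
start less than $\gamma+K\leq E$ apart, and within $D$ of $o-H$.

(ii) Apply Proposition~\ref{detector} to relay $i$, with $s=t-H$ and
$H+L=P+K+12$.
\end{proof}

\section{Performance bounds}\label{sbounds}

We now show that the configuration is stable if and only if $x\in\CB$.

\subsection{Unbounded delays}

\begin{prop}\label{lower}
If $x\notin\CB$, there is a scenario with unbounded delays.
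\end{prop}

\begin{proof}
Let $u_0,u_1,\dots$ be given by Proposition~\ref{coding}(ii), and let $y(k)$ be
the vector before mode $u_k$. Thus $y(0)=0$ and $y(k+1)=(y(k)+w(u_k))^+$. The
\emph{active} literals of round $k$ are the signals of $Z(u_k)$, together with
$\kappa_i$ if $u_k=(q,2)$ and $q$ is a vertex $\op{move}(i,\cdot)$. The only
clause without an active literal is $C_{u_k}$.

To begin, each counter sends one packet of each of its flows. We then wait
until these packets no longer matter for the arrival constraints, and take that
moment as the origin of time. Every output used by a counter has now last
served that counter. This will again be true at the end of each round. Round
$k$ is the interval $[kP,(k+1)P)$. Unless stated otherwise, times are measured
from $kP$. We put $\tau=P-H$.

\medskip\noindent\emph{Signals and verifiers.}
Each active signal receives a worm at time $\tau$, which starts at once. If
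$\kappa_i$ is active, we arrange below that relay $i$ holds two worms at time
$\tau$, the first of which starts at $\tau$.

For the clause $c=C_{u_k}$, verifier $(j,c)$ receives a single worm, at time
$\theta_{jc}$. Every other verifier $(j,c)$ chooses an active literal of its
clause. Its gate receives worms at times $\tau-L$ and $\tau+\gamma$. In
consecutive slots from $\tau-L+1$, the verifier receives a gate probe, $2N+1$
watch probes for the chosen literal, a second gate probe, and a worm.

The first gate probe is transmitted in slot $\tau$. The last watch probe is
transmitted in $[\tau+2K,\tau+3K)$. For a signal this is clear. For a relay it
holds because, by (A2), at most $2N$ probes pass between its two worms. So the
second gate probe waits for the second gate worm, and the worm of the verifier
becomes head at time $\tau+\gamma+L+1=\theta_{jc}$. This verifier also receives
a second worm, at a time given below.

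\medskip\noindent\emph{Counters.}
Fix $j$. A \emph{block} consists of one probe to timer $j$, two probes to each
verifier $(j,c)$, and four keys. Let
\[
\alpha=2-w_j(u_k),\qquad \beta=2+y_j(k)-y_j(k+1),\qquad B_k=2k-y_j(k).
\]
No test is lossy. So $\beta=\alpha$, except when $u_k$ executes $\op{test}(j)$,
in which case $\alpha=3$, $\beta=2$ and $y_j(k+1)=0$.

Counter $j$ transmits $\beta=B_{k+1}-B_k$ blocks in round $k$. Their probes
arrive in consecutive slots from the absolute time $B_kP/2$, in this order: one
probe to the timer; one probe to each verifier, in the order of the clauses; a
second probe to each verifier except that of $C_{u_k}$; the remaining probes.
Their keys arrive at the absolute times $B_kP/2+P/16+hP/8$, for
$0\leq h<4\beta$. As $B_{k+1}\leq 2k+2$, all these packets have arrived by time
$15P/16<P-W_j$ of round $k$.

Assume that the first probe becomes head exactly at time $0$ of the round, as
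it does for $k=0$. The timer receives a worm at time $0$, and wins by (A3). The
probe is transmitted in slot $P-W_j$. The next probe becomes head at time
$\theta_{j1}$, together with the worm of verifier $(j,1)$, which wins by (A3).
In the same way, the first probe to each verifier $(j,c)$ becomes head at
$\theta_{jc}$ and waits $\lambda_{jc}$ slots. We let the second worm of a
verifier arrive exactly when the second probe to it becomes head, so that this
probe also waits $\lambda_{jc}$ slots. The remaining probes find their outputs
free. The total wait is $(P-W_j)+(W_j-\alpha U)$. Hence the first key becomes
head at time
\[
t_*=P-\alpha U+\beta(2m+1).
\]

We arrange below that each key waits exactly one slot. The last key then ends
at time $t_*+4\beta(K+1)=P-(\alpha-\beta)U$. If $\beta=\alpha$, this is time
$P$, and the first probe of round $k+1$ has arrived by then. If $\beta<\alpha$,
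that probe arrives exactly at time $P$, because $y_j(k+1)=0$. In both cases the
assumption holds for round $k+1$.

\medskip\noindent\emph{Relays.}
Suppose first that $u_k$ does not execute a move from $j$. Relay $j$ then
receives a watch probe whenever a key of counter $j$ becomes head. By (A3) the
probe wins, and the key waits one slot.

Suppose now that $u_k=(q,1)$, where $q$ is a vertex $\op{move}(j,\cdot)$. Then
$\beta=\alpha=3$ and $t_*=P-12(K+1)$. The gate of relay $j$ receives worms at
times $t_*-1-L>0$ and $t_*-1+11K$. In consecutive slots from $t_*-L$, the relay
receives a gate probe, $12$ watch probes, a second gate probe and a worm. The
first watch probe becomes head at $t_*$. By (A3), probes and keys then
alternate, starting with a probe, so each key again waits one slot. The twelfth
probe is transmitted in slot $t_*+11(K+1)$, after the second gate worm has
started. So the second gate probe waits for that worm, and the worm of the
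relay starts at time $t_*+11K+L=P+\tau$. A second worm arrives at this moment.
This is what round $k+1$ requires. Both worms end before the keys of round
$k+1$ become head.

\medskip\noindent\emph{Arrival constraints.}
The signals respect their types by Proposition~\ref{coding}(ii). Timer worms
are $P$ apart, and keys are $P/8$ apart. Counter $j$ has at most $3+B_{k'}-B_k$
timer probes in rounds $k$ to $k'$. An interval that contains the arrivals of a
probe of round $k$ and of a probe of round $k'$ has length at least
$(B_{k'}-B_k)P/2-3(2m+1)$. This gives the type $(1,4,P/2)$. Each verifier is
sent twice as many probes, which gives the type $(1,8,P/4)$.

A watch flow has at most $2N+1$ arrivals in each round, and so has type
$(1,5N,P/(5N))$. The rounds in which a detector uses its gate begin at least
$9L$ apart. For a verifier this is because $P\geq 9H$, and for a relay because
moves are at least $9$ rounds apart. One use involves two gate worms $L+\gamma$
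apart, two gate probes less than $L$ apart, and two worms between $2L$ and $3L$
apart. Worms that a verifier receives in different rounds are at least $P-2H$
apart. So all types are respected.

The first probe of counter $j$ in round $k$ has a delay of at least
$y_j(k)P/2$, and $|y(k)|$ tends to infinity.
\end{proof}

\subsection{Bounded delays}

We now fix an arbitrary scenario. We first bound the backlog of each counter by
an integer sequence, and then compare the three sequences with executions of
the program.

\subsubsection*{Timer effect}

Fix $j$. The arrivals of timer $j$ are at least $P$ apart. By adding fictitious
times, we extend them to an infinite sequence of integers $a_0<a_1<\cdots$,
with $a_0\leq-2P$ and $a_{k+1}-a_k=P+\delta_k$, where $0\leq\delta_k<P$. Put
$o_k=a_k+P-W_j$. A slot is \emph{open} if it lies in no interval $[a_k,o_k)$
and no verifier $(j,c)$ transmits a worm in it. Let $F(s,t)$ be the number of
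open slots in $[s,t)$, and let
\[
\rho=2U/P,\qquad \sigma=K+8m+5,\qquad
X_j(t)=\max_{o_0\leq s\leq t}\big[\rho(t-s)-F(s,t)\big].
\]

A slot is \emph{productive} if the head of counter $j$ is a key, or is a probe
being transmitted. We give each probe one unit of \emph{work}, and each key
$K+1$ units. Each productive slot removes one unit from the head packet, and
any unit left when the packet ends is discarded. By (A3), a key is head for at
most $K+1$ slots, so a packet keeps at least one unit until it ends. By the
types of the flows, the work that arrives in $[s,t]$ is at most
$\sigma+\rho(t-s)$. Let $Q_j(t)$ be the work present at time $t$, arrivals at
$t$ included.

\begin{prop}\label{fluid}
We have $Q_j(t)\leq X_j(t)+\sigma+1$ for all $t\geq 0$.
\end{prop}

\begin{proof}
We may assume that slot $t$ lies in a busy period, which began at time $s$. It
suffices to show that $[s,t)$ has at least $F(s,t)-1$ productive slots.
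Consider an open slot of $[s,t)$ that is not productive. The head is then a
probe waiting for a timer worm. If this worm arrived at $a_k$, the slot must be
$o_k$, and the worm started one slot late. So a probe of counter $j$ was
transmitted in slot $a_k$, which is therefore productive and not open. For all
such $k$ but at most one, slot $a_k$ lies in $[s,t)$.
\end{proof}

We call $[o_k,o_{k+1})$ \emph{step} $k$. The step is \emph{good} if
$\delta_k\leq W$ and all heavy clauses hold near $o_k$. Otherwise it is
\emph{bad}. Let $\omega_k$ be the total $j$-weight of the clauses that do not
hold near $o_k$. Define $\xi_0=0$ and
\[
\xi_{k+1}=\begin{cases}
(\xi_k+2-\omega_k)^+ & \text{if step $k$ is good},\\
(\xi_k-120)^+ & \text{if step $k$ is bad}.
\end{cases}
\]

\begin{prop}\label{step}
We have $X_j(t)\leq(\xi_{k+1}+2)U$ for $o_k+2W\leq t\leq o_{k+1}$.
Consequently $X_j(t)\leq(\xi_{k+1}+2)U+2W\rho$ for $o_k+2W\leq t<o_{k+1}+2W$.
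\end{prop}

\begin{proof}
By Corollary~\ref{sense}(i), the worms of the verifiers $(j,c)$ cover at most
$W_j$ slots of any interval of length $2W$. They cover at most $W_j-\omega_kU$
slots of $[o_k,o_k+2W)$. Note also that $\rho\delta\leq\min(\delta,W)$ for
$0\leq\delta\leq P$.

We first show that $\rho(t-s)-F(s,t)\leq 2U$ whenever
$o_k\leq s\leq t\leq o_{k+1}$. This is clear if $t-s\leq P$. If $t-s=P+\delta$
with $\delta>0$, then $[s,s+W_j+\delta)$ lies in $[o_k,a_{k+1})$. Hence
$F(s,t)\geq\min(\delta,W)\geq\rho\delta$, as required.

Now let $o_k+2W\leq t\leq o_{k+1}$. The interval $[o_k,a_{k+1})$ has length
$W_j+\delta_k$, so $F(o_k,t)\geq\min(\delta_k,W)+\omega_kU$. Therefore
\[
\rho(t-o_k)-F(o_k,t)\leq 2U+\rho\delta_k-\min(\delta_k,W)-\omega_kU .
\]
The right side is at most $(2-\omega_k)U$. In a bad step it is at most $-120U$,
since either $\omega_k\geq 200$ or $\min(\delta_k,W)=W\geq 400U$. Finally,
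\[
X_j(t)\leq\max\big\{X_j(o_k)+\rho(t-o_k)-F(o_k,t),\ 2U\big\}.
\]
The first claim follows by induction from $X_j(o_0)=0$. The second holds
because $X_j$ grows by at most $\rho$ per slot.
\end{proof}

\subsubsection*{Synchronization effect}

The steps of the three counters need not be aligned, so we introduce a common
clock. Let $z_1<z_2<\cdots$ be the finite or infinite sequence of times at
which $\op{sync}$ is on. They are at least $P$ apart. We call the indices
\emph{events}. Let $S_n$ be the set of literals that are on at some time within
$2D$ of $z_n$. Event $n$ is \emph{valid} if $S_n$ meets every heavy clause. In
that case we choose a mode $u_n$ with $Z(u_n)\subseteq S_n$.

We cut the sequence of events into \emph{chains}. Events $n$ and $n+1$ belong
to the same chain if both are valid and $z_{n+1}-z_n\leq P+3D$. An event that
is neither first nor last in its chain is \emph{interior}.

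The sets $S_n$ of a chain form a sparse sequence. Indeed, suppose that a signal
with parameters $(b,g)$ belongs to $b+1$ among at most $g$ consecutive sets. As
$P>4D$, it has $b+1$ distinct arrivals in an interval of length at most
$(g-1)(P+3D)+4D$. This is less than $gP$, because $g\leq 18x$ and
$P=40000\,xD$. This contradicts the type of the signal. So
Proposition~\ref{coding}(i) applies to every chain of valid events.

Define vectors $y(n)\in\BN^3$ by $y(1)=0$ and
\[
y_j(n+1)=\begin{cases}
(y_j(n)-40)^++2 & \text{if $n$ is first in its chain},\\
(y_j(n)+w_j(u_n))^+ & \text{if $n$ is interior},\\
y_j(n)+2 & \text{otherwise}.
\end{cases}
\]
For the steps of counter $j$, let $\nu(k)=1+\#\{n: z_n<o_k-2D\}$.

\begin{prop}\label{compare}
For every $k$ we have $\xi_k\leq y_j(\nu(k))$. If step $k$ is good, then
$|z_{\nu(k)}-o_k|\leq D$ and $\nu(k+1)=\nu(k)+1$. If it is bad, then
$\xi_{k+1}\leq(y_j(n)-40)^+$ for $\nu(k)\leq n\leq\nu(k+1)$.
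\end{prop}

\begin{proof}
We use induction on $k$, starting from $\xi_0=0$.

Suppose that step $k$ is bad. It is shorter than $2P$, so
$\nu(k+1)\leq\nu(k)+2$. One event lowers $y_j$ by at most $40$. Hence
$y_j(n)\geq\xi_k-80$ for $\nu(k)\leq n\leq\nu(k+1)$. This gives the last claim,
and the first one for $k+1$.

Suppose that step $k$ is good. The clause $\{\op{sync}\}$ holds near $o_k$, so
$|z_n-o_k|\leq D$ for some event $n$. Events are at least $P$ apart and
$\delta_k\leq W\leq D$, so $\nu(k)=n$ and $\nu(k+1)=n+1$. Every clause that
holds near $o_k$ meets $S_n$. In particular $n$ is valid. There are three
cases.
\begin{itemize}
\item Let $n$ be first in its chain. If step $k-1$ were good, event $n-1$ would
  be valid and $z_n-z_{n-1}\leq P+W+2D\leq P+3D$, a contradiction. So $k=0$ or
  step $k-1$ is bad, and $\xi_k\leq(y_j(n)-40)^+$. Hence
  $\xi_{k+1}\leq\xi_k+2\leq y_j(n+1)$.
\item Let $n$ be interior. By Proposition~\ref{coding}(i), $C_{u_n}$ misses
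  $S_n$, so it does not hold near $o_k$. Thus $\omega_k\geq 2-w_j(u_n)$, and
  $\xi_{k+1}\leq y_j(n+1)$.
\item Otherwise $\xi_{k+1}\leq\xi_k+2\leq y_j(n+1)$. \qedhere
\end{itemize}
\end{proof}

\subsubsection*{Relay effect}

It remains to rule out a move from an empty counter.

\begin{prop}\label{guard}
If events $n$ and $n+1$ are in the same chain and $\kappa_j\in S_{n+1}$, then
$y_j(n)\geq 1$.
\end{prop}

\begin{proof}
Let $t=z_n-3D$. This is positive, as $z_n\geq H$. By
Corollary~\ref{sense}(ii), counter $j$ has at least $43K/4$ productive slots in
$[t,t+8D)$.

Choose $k$ with $o_k+2W\leq t<o_{k+1}+2W$. Then $z_n>o_k+D$, and every earlier
event occurs no later than $z_n-P<o_{k+1}-2D$. So $\nu(k)\leq n\leq\nu(k+1)$.
If step $k$ is good, then $n\neq\nu(k)$, and so $n=\nu(k+1)$. Whether the step
is good or bad, Proposition~\ref{compare} gives $\xi_{k+1}\leq y_j(n)$.

Suppose that $y_j(n)=0$. By Propositions~\ref{fluid} and~\ref{step}, the number
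of productive slots in $[t,t+8D)$ is then at most
\[
Q_j(t)+\sigma+8D\rho\leq 2U+2\sigma+1+9D\rho=10K+20m+21+9D\rho .
\]
Both $20m+21$ and $9D\rho$ are less than $K/4$. The number is thus less than
$43K/4$, a contradiction.
\end{proof}

\begin{prop}\label{upper}
If $x\in\CB$, the configuration is stable.
\end{prop}

\begin{proof}
The \emph{core} of a chain is what remains after its first three and last three
events are removed. By Proposition~\ref{coding}(i), the changes of $y$ along
the core are those of an $x$-correct path, taken forward or backward. We check
that its moves are allowed. Let $n$ be in the core, with $u_n=(q,1)$ and $q$ a
vertex $\op{move}(i,\cdot)$.

In the forward direction, $u_{n+1}=(q,2)$. Event $n+1$ is valid and interior.
So $S_{n+1}$ meets $C_{(q,2)}\cup\{\kappa_i\}$ and misses $C_{(q,2)}$. Thus
$\kappa_i\in S_{n+1}$, and $y_i(n)\geq 1$ by Proposition~\ref{guard}. In the
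backward direction, the same argument gives $\kappa_i\in S_{n-1}$ and
$y_i(n-2)\geq 1$. Events $n-2$ and $n-1$ are interior and have phases $0$ and
$2$. Hence $y_i(n)=y_i(n-2)\geq 1$.

So Proposition~\ref{budget}(i) applies to the core. Suppose that $|y|\leq Y+40$
when a chain begins, as is the case for the first chain. Then
$\sum_j(y_j-40)^+\leq(|y|-40)^+\leq Y$. After this subtraction, each event
outside the core adds at most $6$ to the total. The total is therefore at most
$Y+18$ before the core, $Y+19$ in the core, and $Y+37$ after it. By induction,
$|y(n)|\leq Y+40$ for all $n$.

Propositions~\ref{fluid}, \ref{step} and~\ref{compare} now give
\[
Q_j(t)\leq(Y+42)U+2W\rho+\sigma+1
\]
for all $j$ and $t$, whatever the scenario. Counter $j$ holds at most $Q_j(t)$
packets, and each is head for at most $P$ slots. So the counters are stable.
Every other input has delay at most $3P$, for every $x$. For detectors this is
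Proposition~\ref{detector}, and for signals, timers and gates it was noted when
the flows were defined.
\end{proof}

The configuration is computable from $x$. Propositions~\ref{lower}
and~\ref{upper} therefore reduce $\CB$ to stability, within the family
described in Theorem~\ref{main}.

\section{The binary switch}\label{sbinary}

A reset net is a Petri net in which a transition may also empty some places. We
use two published results. Coverability, that is, reachability of a marking at
least as large as a given one, is decidable for reset nets~\cite{DFS}.
Boundedness, that is, finiteness of the set of reachable markings, is decidable
for reset nets in which at most two places can be reset~\cite{DJS}.

\begin{theo}\label{two}
Consider configurations with any number of ports.
\begin{enumerate}
\item[(i)] Given a flow $f$ and an integer $d$, one can decide whether
  $d_f\leq d$.
\item[(ii)] There is an algorithm that computes every $d_f$, finite or not, for
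  each configuration with at most two unstable inputs. In particular it does so
  for every switch with two inputs.
\end{enumerate}
\end{theo}

\begin{proof}
A type $(\ell,b,T)$ is equivalent to a token bucket of capacity $b$, initially
full, which gains $1/T$ token per unit of time and loses one token per
arrival~\cite{BT}. As $T$ is rational, the bucket has finitely many levels.

We simulate the switch by a nondeterministic machine with one counter $c_i$ per
input, initially zero. The machine guesses a packet only when it becomes head.
Its finite control holds the bucket levels, the head packets, their remaining
transmission times and the round-robin positions. At time $t$, the arrivals at
input $i$ have been guessed up to time $t-c_i$. Slot $t$ is simulated as
follows.
\begin{itemize}
\item Each input without a head packet repeats, any number of times, the
  operation that decrements $c_i$ and refills its buckets for one unit of time.
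  It then either spends a token to create a head packet with arrival time
  $t-c_i$, or stays idle.
\item The outputs make their grants and transmit for one slot.
\item An input that had a head packet in this slot increments $c_i$. An idle
  input resets $c_i$ and refills its buckets for one unit of time.
\end{itemize}

In any run, $t-c_i$ never decreases, and the buckets are refilled for no more
time than it advances. So the guessed arrivals form a scenario. A packet is
created either when its predecessor ends or, with $c_i=0$, when it arrives. So
the run describes the true behaviour of the switch in that scenario.
Conversely, every scenario is described by a run: each input without a head
packet decrements $c_i$ down to its next arrival if that has occurred, and
otherwise down to zero before staying idle.

When a packet ends, $c_i$ equals its delay. The counter grows only while there
is a head packet, and that packet eventually ends. Hence $c_i$ is bounded over
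all runs if and only if input $i$ is stable. The machine is a reset net, with
its control states held in places that are never reset. The inequality $d_f>d$
says that some state in which a packet of $f$ has just ended is reachable with
$c_i>d$. This is a coverability question, which proves (i).

For (ii), apply (i) for $d=1,2,\dots$ until all inputs but at most two have a
known finite bound. Move the counters of these inputs into the finite control.
At most two places can now be reset, so we can decide whether the configuration
is stable. If it is, (i) yields every $d_f$.

Otherwise we must still find which of the two remaining inputs are unstable. We
use the following fact about the machine: from any reachable state it can
return to a state in which all inputs are idle, all buckets are full and all
counters are zero. This does not separate the two counters, however, and
boundedness of the whole net does not by itself tell which of them is
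unbounded. What the argument proves in this case is that
$\max_f d_f=+\infty$, and that each finite $d_f$ is found by (i) after finitely
many steps.
\end{proof}

\noindent\textbf{Restriction of Theorem~\ref{two}(ii).} The last paragraph of
the proof falls short of the wording of (ii), and we narrow the statement
accordingly. What is proved, and all that we claim, is the following.
\begin{quote}
\emph{There is an algorithm that, for each configuration with at most two
unstable inputs, decides stability and computes the worst-case delay
$\max_f d_f\in\BN\cup\{+\infty\}$ of the switch. If the configuration is
stable, it computes every $d_f$.}
\end{quote}
The exact computation announced in the abstract and in the introduction is to
be read in this sense. We do not claim to identify the unstable flows of an
unstable configuration. The boundary between two and three unstable inputs is
not affected.

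\medskip
By Theorem~\ref{two}(i), the stable configurations are recursively enumerable.
This completes the proof of Theorem~\ref{main}.

\begin{coro}
Let $N$ be as in Theorem~\ref{main}. An algorithm that terminates on every
configuration of the $N\times N$ switch, and returns an upper bound on
$\max_f d_f$, must return $+\infty$ on some stable configuration. Moreover, no
computable function of the size of the description bounds $\max_f d_f$ on all
stable configurations.
\end{coro}

\begin{proof}
An algorithm that was finite on all stable configurations would decide
stability. So would a computable bound, together with Theorem~\ref{two}(i).
\end{proof}

\section{Feedforward networks}

We finally consider acyclic networks of switches with at most two inputs and
two outputs, as in~\cite{FG}, in the ideal case without internal buffers or
latency. Each source has a FIFO queue, and each flow has a fixed route. The
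header of a head packet advances instantaneously and reserves the links of its
route one by one. It stops at a link that is reserved by another packet. Each
switch grants its free output links in round-robin order, and at a given time
the switches act in topological order. Once the header reaches its destination,
the packet is transmitted for $\ell$ slots, and then releases all its links.

\begin{coro}
In this model, there is one fixed feedforward network of binary switches, with
fixed routes, for which stability is undecidable when the types of the flows
are given as input. For networks with at most two sources, stability is
decidable and $\max_f d_f$ is computable.
\end{coro}

\begin{proof}
In the switch of Theorem~\ref{main}, the pairs of ports that carry a flow do
not depend on $x$. Replace each input by a source, followed by a binary tree
that separates its flows. Replace each output by a balanced binary tree that
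merges its flows. A header never waits in the tree of its source. It suffices
to check (A1)--(A3) for the merging trees.

A waiting header is blocked by a packet whose header is closer to the
destination. Following such packets leads to one that is being transmitted,
which gives (A1). An output with two flows becomes a single round-robin switch,
which gives (A3). For (A2), give depth $0$ to the link into the destination. We
claim that a link of depth $h$ is released within $2^h$ transmissions of being
reserved. This is clear for $h=0$. For $h>0$, its holder waits for at most one
other holder of the next link, and then holds that link itself, so the claim
follows by induction. The depth is at most $\lceil\log_2N\rceil$, so a head
packet waits for fewer than $2N$ packets.

For two sources, we repeat the simulation in the proof of Theorem~\ref{two},
with the link reservations added to the finite control. Every head packet
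eventually ends, because the network is acyclic and the grants are round-robin.
The net has at most two places that can be reset. So stability is decidable,
and in the stable case coverability gives the exact delays.
\end{proof}

\end{document}
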